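\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Dbb{\mathbb{D}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\T{^{\top}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Identifiability of Wide Deep Dimension Reduction\\ and the Closest Gaussian Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep dimension reduction (DDR) learns a representation by maximizing its distance covariance with the response under a Gaussian regularization. Sufficient Gaussian representations are far from unique, and it has remained open what the learned representation converges to. We answer this question in the limit of large representation dimension. We assume a bounded response, an atomless predictor, and that finitely many moments determine the conditional law in a Lipschitz manner, as in classification and in smooth compact index models. Then all near-minimizers of the DDR objective have a projection, of a fixed finite dimension, whose joint law with the conditional distribution of the response approaches one canonical limit. This limit is sufficient and is unique up to rotation. In classification with class probabilities that have a density, the projected map itself converges in $L^2$ to a minimal sufficient statistic. These results rest on a theorem in optimal transport: the squared Wasserstein distance from a centered Gaussian to an arbitrary distribution with finite second moment is a convex function of the covariance matrix, and it is strictly convex if the distribution has bounded, full-dimensional support. It follows that an average of arbitrarily coupled centered Gaussian vectors is dominated, in convex order, by the Gaussian with the average covariance.
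\end{abstract}

\section{Introduction}

A useful representation of a predictor $X$ keeps the information that $X$ carries about a response $Y$ and has a simple distribution. Sufficient dimension reduction (SDR) formalizes the first requirement as conditional independence \citep{li1991}. The deep dimension reduction (DDR) method of \citet{huang2020} adds the second. It seeks a map $R:\real^p\to\real^d$ whose output is standard Gaussian and has the largest distance covariance with $Y$. To interpret such a representation, or to compare two of them, one needs to know what it estimates. \citet{huang2020} study the excess risk. They leave the consistency of the map as an open problem, because the target is not unique.

The non-uniqueness is severe. A sufficient Gaussian representation remains one after any bijection that preserves the Gaussian measure, which is also the obstacle in nonlinear independent component analysis \citep{hyvarinen1999}. The literature on nonlinear SDR therefore mostly targets a $\sigma$-field or a class of functions \citep{lee2013,chen2024}, or a conditional distribution \citep{zheng2022,tang2024}. The recent account of DDR in \citet{jiao2026} is again an analysis of the objective value. Distance covariance does distinguish between sufficient Gaussian representations. But it is a convex function of the coupling between the representation and the response, and maximizing a convex function can produce many unrelated solutions.

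We show that this does not happen when $d$ is large. In this regime DDR fits, in the Wasserstein distance $W_2$, a Gaussian distribution to the law $\nu$ of the embedded conditional distribution of $Y$ given $X$. Our central result is that this fitting problem is convex, whatever $\nu$ is. Our contributions are the following.
\begin{itemize}
\item We prove that $\Sigma\mapsto W_2^2(\cN(0,\Sigma),\nu)$ is convex for every $\nu$ on $\real^k$ with finite second moment. It is strictly convex when the support of $\nu$ is bounded and lies in no hyperplane. No smoothness, symmetry or log-concavity is required. A sharp convex-order inequality for arbitrarily coupled Gaussian vectors follows.
\item Under conditions (A1)--(A2) below, which cover classification and smooth compact index models, we define a canonical sufficient Gaussian representation. It is unique in law up to rotation, and its dimension $r$ is finite and determined by the model.
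\item Under the same conditions, we prove that near-minimizers of the DDR objective converge to the canonical representation as $d\to\infty$, after projection on $r$ orthonormal directions. The convergence is in joint law in general. It holds for the map itself in classification with continuously distributed class probabilities. We deduce the consistency of a neural network estimator with a Wasserstein penalty, for bounded predictors, as first $n$ and then $d$ tend to infinity.
\end{itemize}

Section \ref{setup} describes the setting and states the convexity theorem. Section \ref{canon} constructs the canonical representation, and Section \ref{theory} gives the consistency results. Section \ref{comp} comments on computation, and Section \ref{conc} on what remains open. The proofs are in the appendix.

\section{Sufficient representation and the closest Gaussian}
\label{setup}

\subsection{Sufficiency and the objective function}

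Let $(X,Y)\in\real^p\times\real^q$, and write $\gamma_d=\cN(0,I_d)$. There is a map $\kappa$ from $\real^q$ to a separable Hilbert space such that $|\kappa(y)-\kappa(y')|^2=|y-y'|$ and $\E\kappa(Y)$ determines the law of a bounded $Y$ \citep{lyons2013}. Put
\[
M=\E[\kappa(Y)\mid X]-\E\kappa(Y).
\]
Let $\nu$ be the law of $M$, and let $\cH$ be the closed linear span of its support. The vector $M$ encodes the conditional law of $Y$ given $X$. So $R$ is sufficient exactly when $M$ is a function of $R(X)$, and it is minimal sufficient when $R(X)$ is also a function of $M$. If $Y$ takes $K$ values, $M$ is a one-to-one affine image of the vector of class probabilities.

The squared distance covariance \citep{szekely2007} of $Z=R(X)$ and $Y$ equals
\begin{equation}\label{dcov}
\cV(Z,M)=-2\,\E\big[\,|Z-Z'|\,\langle M,M'\rangle\big],
\end{equation}
where primes denote an independent copy \citep{lyons2013}. We use (\ref{dcov}) for any $Z$ defined jointly with $M$. For $\lambda>0$, the population objective is
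\begin{equation}\label{obj}
\cL_d(R)=-\cV(R(X),M)+\lambda\,\Dbb(\mu_{R(X)}\Vert\gamma_d),
\end{equation}
where $R:\real^p\to\real^d$ is square integrable and $\mu_{R(X)}$ is the law of $R(X)$. Here $\Dbb$ is either the Kullback--Leibler divergence, as in \citet{huang2020}, or $\frac12W_2^2$. In both cases $\Dbb\ge\frac12W_2^2$ \citep{talagrand1996}. We do not require $d\le p$. We assume the following.
\begin{enumerate}
\item[(A1)] $Y$ is bounded and is not independent of $X$. The law of $X$ has no atoms.
\item[(A2)] There are an orthogonal projection $P$ of finite rank on $\cH$ and a constant $L$ such that $|m-m'|\le L|P(m-m')|$ for all $m,m'\in\supp\nu$.
\end{enumerate}
Condition (A2) holds in every classification problem with $K$ classes, with $L=1$ and $\rank P\le K-1$. It also holds if $\supp\nu$ lies in a compact $C^1$ submanifold of $\cH$, which is what we mean by a smooth compact index model. Indeed, the normalized chords of such a manifold form a relatively compact subset of the unit sphere, so some projection of finite rank keeps half the length of each.

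\subsection{Convexity in the covariance matrix}

\begin{theorem}\label{convex}
Let $\nu$ be a probability measure on $\real^k$ with finite second moment. Then
\[
\Sigma\longmapsto W_2^2\big(\cN(0,\Sigma),\nu\big)
\]
is convex on the cone of positive semidefinite matrices. It is strictly convex if the support of $\nu$ is bounded and is not contained in an affine hyperplane.
\end{theorem}

For Gaussian $\nu$, convexity is a classical fact about the Bures distance, for which there is a closed formula \citep{bhatia2019}. For general $\nu$ it does not follow from the convexity of $W_2^2$ under mixtures, since a mixture of Gaussians is not Gaussian. Our proof bounds the second variation by a Bochner identity for two-forms in the Hessian metric of the Brenier potential. Bochner formulas for this metric were developed by \citet{kolesnikov2014}, whose curvature bounds use log-concavity of both measures. In the identity that we use, the third derivatives of the potential cancel and no condition on $\nu$ appears.

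\begin{corollary}\label{cx}
Let $G_i\sim\cN(0,\Sigma_i)$, $i=1,\dots,J$, have an arbitrary joint distribution, and let $t_i\ge0$ sum to one. If $G\sim\cN(0,\sum_it_i\Sigma_i)$, then
\[
\E\,u\Big(\sum_it_iG_i\Big)\le\E\,u(G)\qquad\text{for every convex }u:\real^k\to\real .
\]
\end{corollary}

The subgaussian comparison theorem of \citet{vanhandel2025} gives this inequality with $G$ multiplied by a universal constant. The constant one is optimal, as the case $G_1=\dots=G_J$ shows.

\section{The canonical representation}
\label{canon}

For $Z\sim\gamma_d$ defined jointly with $M$, let $C(Z)=\E[MZ\T]$, a linear map from $\real^d$ to $\cH$. We write $\top$ for adjoints and $\|\cdot\|$ for the Hilbert--Schmidt norm. Define
\[
v^*=\sup\big\{\|C(Z)\|^2:\ d\ge1,\ Z\sim\gamma_d\big\},
\]
where the supremum runs over all couplings with $M$. Let $\mathcal O_{d,r}$ be the set of $d\times r$ matrices with orthonormal columns.

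\begin{theorem}\label{canonical}
Suppose that (A1)--(A2) hold.
\begin{enumerate}
\item[(a)] Exactly one covariance operator $\Sigma^*$ on $\cH$ minimizes $W_2(\cN(0,\Sigma),\nu)$. Its rank $r$ satisfies $1\le r\le L^2\rank P$.
\item[(b)] Fix $A:\real^r\to\cH$ with $AA\T=\Sigma^*$. Exactly one joint law $\pi^*$ of $(Z^*,M)$ with marginals $\gamma_r$ and $\nu$ minimizes $\E|AZ^*-M|^2$. Under $\pi^*$, $M=g^*(Z^*)$ for a measurable function $g^*$.
\item[(c)] For every $d\ge r$, a vector $Z\sim\gamma_d$ satisfies $\|C(Z)\|^2=v^*$ if and only if $(O\T Z,M)\sim\pi^*$ for some $O\in\mathcal O_{d,r}$.
\item[(d)] If $A\T M$ has a density on $\real^r$, then $Z^*=\nabla\psi(A\T M)$ for a convex function $\psi$. The map $R^*(X)=\nabla\psi(A\T M)$ is then standard Gaussian and minimal sufficient. This is the case, with $r=K-1$, if $Y$ has $K$ classes and the vector of class probabilities has a density on the simplex.
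\end{enumerate}
\end{theorem}

Another choice of $A$ only applies an orthogonal transformation to $Z^*$. We call $\pi^*$, or $R^*$ in case (d), the canonical representation.

If $|Z-Z'|$ is squared in (\ref{dcov}), the criterion becomes $4\|C(Z)\|^2$. Part (c) is therefore an exact identifiability statement for that criterion, in every dimension $d\ge r$. Maximizing $\|C(Z)\|^2$ is also the inner-product Gromov--Wasserstein problem between $\gamma_d$ and $\nu$. \citet{dumont2025} proved the existence of optimal maps for such problems. The reduction of Gromov--Wasserstein problems to an optimization over a matrix appears in \citet{zhang2024}, and \citet{rioux2024} obtain convexity under strong entropic regularization. With a standard Gaussian marginal, Theorems \ref{convex} and \ref{canonical} give convexity and uniqueness without regularization.

\medskip\noindent\textbf{Example.}
Let $S=s(X)\sim\gamma_k$ be latent factors, with $s$ arbitrary. A task $j\in\{1,\dots,k\}$ is drawn uniformly and independently of $X$. It succeeds with probability $p_j(S_j)$, where $p_j$ is unknown and strictly increasing. Let $Y$ be the one-hot code of the task and its outcome. Then $M=\sum_jh_j(S_j)e_j$, with orthonormal $e_j$ and strictly increasing $h_j$. If a centered Gaussian vector $G$ has coordinates with standard deviations $\sigma_j$, the rearrangement inequality gives $\E\langle G,M\rangle\le\sum_j\sigma_j\E[S_jh_j(S_j)]$, with equality only if $G_j=\sigma_jS_j$ for all $j$. The optimal scales are $\sigma_j=\E[S_jh_j(S_j)]>0$. So $R^*(X)$ is $S$, up to rotation.

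\section{Consistency}
\label{theory}

For $R:\real^p\to\real^d$ with $d\ge r$, define
\[
e_1(R)=\min_{O\in\mathcal O_{d,r}}W_2\big(\mu_{(O\T R(X),M)},\pi^*\big),\qquad
e_2(R)=\min_{O\in\mathcal O_{d,r}}\big(\E|O\T R(X)-R^*(X)|^2\big)^{1/2}.
\]
The second error is defined in case (d) of Theorem \ref{canonical}.

\begin{theorem}\label{consistent}
Suppose that (A1)--(A2) hold, and fix $\lambda>0$. For every $\eps>0$ there are $\delta>0$ and $d_0$, depending only on $\nu$, $\lambda$ and $\eps$, such that
\[
d\ge d_0\quad\text{and}\quad\cL_d(R)-\inf\cL_d\le\delta/\sqrt d
\]
imply $e_1(R)\le\eps$. In case (d) of Theorem \ref{canonical}, they also imply $e_2(R)\le\eps$.
\end{theorem}

The scaling is the natural one, since the proof shows that $\sqrt{d/2}\,\inf\cL_d\to-v^*$. Because $g^*$ can be approximated in $L^2(\gamma_r)$ by Lipschitz functions, a small value of $e_1$ means that $M$ can be recovered approximately from $r$ linear combinations of the learned features. The number $r$ does not grow with $d$.

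To pass to samples, let $X$ lie in a fixed cube and take $\Dbb=\frac12W_2^2$. Let $\widehat\cL_d$ be the objective evaluated at the empirical law of $n$ independent copies of $(X,Y)$. Let $\mathbf R_n$ be the set of ReLU networks from $\real^p$ to $\real^d$ with at most $n$ parameters, whose supremum norm and Lipschitz constant on the cube are at most $\log n$. Let $\widehat R_{n,d}$ minimize $\widehat\cL_d$ over $\mathbf R_n$ to within $1/n$.

\begin{corollary}\label{sample}
In this setting, under (A1)--(A2), for every $\eps>0$ there is $d_0$ such that $\mathbb P(e_1(\widehat R_{n,d})>\eps)\to0$ as $n\to\infty$, for each $d\ge d_0$. The same holds for $e_2$ in case (d) of Theorem \ref{canonical}.
\end{corollary}

For the Kullback--Leibler penalty, Theorem \ref{consistent} applies to any estimator whose excess risk over $\inf\cL_d$ tends to zero. We do not prove such a risk bound here. We also do not use Theorem 3.1 of \citet{huang2020}, which asserts that all sufficient Gaussian representations are optimal. Its proof treats uncorrelated variables with Gaussian marginals as independent, which is not valid in general.

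It is known that distance covariance behaves like a sum of squared covariances in high dimension; see \citet{zhu2020}. We need an expansion that is uniform over all couplings. It contains an additional term of the same order, coming from the norm $|Z|$, and we show that this term vanishes at the optimum.

\section{Computation}
\label{comp}

In classification, $\Sigma^*$ is the solution of a convex program in at most $K(K-1)/2$ variables, and each evaluation of the objective is an ordinary optimal transport problem. There are no spurious local minima. Once $\Sigma^*$ is found, one more transport problem gives $\pi^*$. The program is also stable. If $\widehat\nu$ is built from estimated class probabilities and $W_2(\widehat\nu,\nu)\to0$, then $W_2(\cN(0,\Sigma),\widehat\nu)$ converges uniformly in $\Sigma$ to a continuous coercive function with a unique minimizer. Hence the fitted covariance converges to $\Sigma^*$.

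\section{Conclusion and future work}
\label{conc}

Under (A1)--(A2), wide DDR has a single target up to rotation: the optimal coupling of the embedded conditional distribution with its closest Gaussian. The target is sufficient, and it determines its own dimension.

Our result for distance covariance is asymptotic in $d$ and has no rate. We have not shown that the DDR optimum is exactly unique at a fixed $d$; that is proved only for the squared-distance criterion. Outside case (d), for instance with noiseless labels, we identify the joint law and not the map. A quantitative form of the strict convexity in Theorem \ref{convex} would be a first step toward rates, and an infinite-dimensional form could remove (A2).

\section{Appendix}

\subsection{A projection inequality}

In this subsection, $\E$ is the expectation over $z\sim\gamma_k$, and repeated indices are summed unless a sum is displayed. The adjoint of $\partial_i$ in $L^2(\gamma_k)$ is $\delta_i=z_i-\partial_i$. Let $\varphi$ be a smooth convex function such that $\nabla\varphi$ is a diffeomorphism of $\real^k$. Put $N=\nabla^2\varphi$ and $D=N^{-1}\nabla$. The operators $D_i$ are the partial derivatives in the coordinates $m=\nabla\varphi(z)$, so they commute. For vector fields, define $\langle\alpha,\beta\rangle_N=\E[\alpha\T N\beta]$, with norm $\|\cdot\|_N$ and Hilbert space $L^2_N$.

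\begin{lemma}\label{key}
Suppose that $N\ge cI$ for some $c>0$ and that $\E[(1+|z|^2)\tr N]<\infty$. Then, for every symmetric matrix $B$,
\[
\inf_{\chi\in C_c^\infty}\|Bz-D\chi\|_N^2\le\E\tr(BNB)-\E\frac{(\tr BN)^2}{\tr N}.
\]
\end{lemma}

\begin{proof}
For a vector field $\theta$, let $\Omega^\theta_{ij}=D_j\theta_i-D_i\theta_j$. For an antisymmetric matrix field $\Omega$, let $(\delta\Omega)_i=\delta_l\Omega_{il}$. Take $\theta$ smooth with compact support, and put $\Omega=\Omega^\theta$. The tensor $\partial_lN_{ij}$ is fully symmetric, so $\Omega_{il}\partial_lN_{ij}=0$. Hence, for every smooth field $\alpha$,
\begin{equation}\label{pair}
\langle\delta\Omega,\alpha\rangle_N=\E[\Omega_{il}N_{ij}\partial_l\alpha_j]
=\tfrac12\E\tr\big(\Omega\T N\Omega^\alpha N\big).
\end{equation}
The second equality uses $\nabla=ND$ and the antisymmetry of $N\Omega N$. Since $\Omega^{D\chi}=0$, the spaces
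\[
\mathcal G=\{D\chi:\chi\in C_c^\infty\},\qquad\mathcal S=\{\delta\Omega^\theta:\theta\in C_c^\infty\}
\]
are orthogonal in $L^2_N$.

\emph{Step 1: a Bochner identity.} Apply (\ref{pair}) with $\alpha=\delta\Omega$, and use $\partial_l(\delta\Omega)_j=\Omega_{jl}+\delta_s\partial_l\Omega_{js}$. Integrate by parts once more. The derivative of $N$ again drops out, because $\partial_sN_{ij}\,\partial_l\Omega_{js}=0$. We obtain
\begin{equation}\label{bochner}
\|\delta\Omega\|_N^2=\E\tr(\Omega\T N\Omega)+\E\big[N_{ij}\,\partial_s\Omega_{il}\,\partial_l\Omega_{js}\big].
\end{equation}
We claim that the last integrand is nonnegative. It is invariant under a fixed rotation of the coordinates, so at a given point we may assume that $N=\mathrm{diag}(n_1,\dots,n_k)$. There it equals
\[
\sum_{i,l,s}n_in_ln_s\,D_s\Omega_{il}\,D_l\Omega_{is}.
\]
Terms with $i=l$ or $i=s$ vanish, and terms with $l=s$ are nonnegative. Group the others by the set of three distinct indices, say $\{1,2,3\}$. Put $a_1=D_1\Omega_{23}$, $a_2=D_2\Omega_{31}$ and $a_3=D_3\Omega_{12}$. Since $\Omega=\Omega^\theta$ and the $D_i$ commute, $a_1+a_2+a_3=0$. So the six terms of the group sum to
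\[
-2n_1n_2n_3(a_1a_2+a_2a_3+a_3a_1)=n_1n_2n_3(a_1^2+a_2^2+a_3^2)\ge0 .
\]

\emph{Step 2: pairing with $Bz$.} Let $\tau=\tr(BN)/\tr N$. Since $\tr(\Omega\T N)=0$, (\ref{pair}) gives $\langle\delta\Omega,Bz\rangle_N=\E\tr(\Omega\T N(B-\tau I))$. By the Cauchy--Schwarz inequality and Step 1,
\begin{equation}\label{dualbound}
\langle\delta\Omega,Bz\rangle_N^2\le\|\delta\Omega\|_N^2\;\E\tr\big((B-\tau I)N(B-\tau I)\big).
\end{equation}
The last factor is the right-hand side of the lemma.

\emph{Step 3: $\mathcal G+\mathcal S$ is dense in $L^2_N$.} This is a weighted Hodge decomposition, and we use the cutoff method of \citet{gaffney1954}. Let $\alpha\in L^2_N$ be orthogonal to both spaces. Then $\delta_i\alpha_i=0$ in distributions. By the symmetry of the last form in (\ref{pair}), also $\delta\Omega^\alpha=0$. The system $\delta\Omega^\alpha+D(\delta_i\alpha_i)=0$ has smooth coefficients and principal part $-(N^{-1})_{ls}\partial_l\partial_s\alpha$. It is elliptic, so $\alpha$ is smooth.

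Let $\zeta(z)=\zeta_1(z/T)$, where $\zeta_1\in C_c^\infty$ takes values in $[0,1]$ and equals one near the origin. Since $N\ge cI$, we have $(D\zeta)\T N(D\zeta)=O(T^{-2})$ uniformly. For $\theta=\zeta^2\alpha$,
\[
\Omega^\theta=\zeta^2\Omega^\alpha+2\zeta\big(\alpha(D\zeta)\T-(D\zeta)\alpha\T\big).
\]
Thus $\langle\delta\Omega^\theta,\alpha\rangle_N=0$, (\ref{pair}) and the Cauchy--Schwarz inequality yield
\[
\E\big[\zeta^2\|N^{1/2}\Omega^\alpha N^{1/2}\|^2\big]=O(T^{-2})\,\|\alpha\|_N^2 .
\]
Letting $T\to\infty$ gives $\Omega^\alpha=0$. By the Poincar\'e lemma in the coordinates $m$, $\alpha=Du$ for a smooth function $u$. Orthogonality to $D(\zeta\arctan u)$ gives $\E[\zeta\,\alpha\T N\alpha/(1+u^2)]=O(T^{-1})\|\alpha\|_N$. Hence $\alpha=0$.

By Step 3, the distance from $Bz$ to $\mathcal G$ is the supremum of $\langle\beta,Bz\rangle_N$ over $\beta\in\mathcal S$ with $\|\beta\|_N\le1$. Now (\ref{dualbound}) proves the lemma.
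\end{proof}

\subsection{Proof of Theorem \ref{convex}}

Let $f(\Sigma)=\max\E\langle G,M\rangle$, over couplings of $G\sim\cN(0,\Sigma)$ and $M\sim\nu$. Then
\begin{equation}\label{fdef}
W_2^2(\cN(0,\Sigma),\nu)=\tr\Sigma+\E|M|^2-2f(\Sigma),
\end{equation}
so we must show that $f$ is concave, or strictly concave. By the triangle inequality for $W_2$, $f$ is jointly continuous in $\Sigma$ and $\nu$. We use three known results.
\begin{itemize}
\item If the source has a density, the optimal coupling is unique and is induced by the gradient of a convex function \citep{brenier1991}. It depends continuously on the marginals, with respect to $W_2$ \citep[Chapter 5]{villani2009}.
\item Between smooth positive densities on $\real^k$, this map is a smooth diffeomorphism of $\real^k$ \citep{cordero2019}.
\item The optimal map from $e^{-V}$ to $\gamma_k$ is $\sqrt\Lambda$-Lipschitz if $\nabla^2V\le\Lambda I$ \citep{caffarelli2000,chewi2023}.
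\end{itemize}

\medskip\noindent\textbf{A. Convexity.}
First let $\nu$ be the convolution of a compactly supported measure with a nondegenerate Gaussian. This class is stable under invertible linear maps, and its densities $e^{-V}$ have $\nabla^2V$ bounded above. Let $\nabla\varphi$ transport $\gamma_k$ to $\nu$. Its inverse is Lipschitz, so $N=\nabla^2\varphi\ge cI$. The field $\nabla\varphi$ has moments of all orders under $\gamma_k$. So does $\varphi$, because $\nabla\varphi(0)\cdot z\le\varphi(z)-\varphi(0)\le\nabla\varphi(z)\cdot z$. Integration by parts with cutoffs shows that $\tr N$ is integrable against every polynomial $Q$, and that $\E[N_{ij}Q]=\E[\varphi\,\delta_i\delta_jQ]$. In particular, Lemma \ref{key} applies.

Fix a symmetric $B$. Put $H_2=B_{ij}\delta_i\delta_j1$ and $H_4=B_{ij}B_{ls}\delta_i\delta_j\delta_l\delta_s1$. The density of $G_h\sim\cN(0,I+hB)$ with respect to $\gamma_k$ is $1+\frac h2H_2+\frac{h^2}8H_4+O(h^3)$ in $L^2(\gamma_k)$. Since the $\delta_i$ commute,
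\begin{equation}\label{H4}
\|Bz\|_N^2=B_{il}B_{js}\E[N_{ij}z_lz_s]=\E[\varphi H_4]+\E\tr(BNB).
\end{equation}
For $\chi\in C_c^\infty$ and small $h$, the function $\varphi_h=\varphi-\frac h2\chi$ is convex. Its Legendre transform satisfies, uniformly in $z$,
\[
\varphi_h^*(\nabla\varphi(z))=\varphi^*(\nabla\varphi(z))+\tfrac h2\chi(z)+\tfrac{h^2}8\nabla\chi\T N^{-1}\nabla\chi(z)+O(h^3).
\]
Young's inequality gives $f(I+hB)\le\E\varphi_h(G_h)+\int\varphi_h^*\,d\nu$, with equality at $h=0$. Also $\E[\chi H_2]=\langle D\chi,Bz\rangle_N$. Expanding and using (\ref{H4}), we get
\begin{equation}\label{taylor}
f(I+hB)\le f(I)+\tfrac h2\E[\varphi H_2]+\tfrac{h^2}8\Big\{\|Bz-D\chi\|_N^2-\E\tr(BNB)\Big\}+O(h^3).
\end{equation}

Now let $\Sigma_t=\Sigma_0+tB$ be positive definite on an open interval, and put $F(t)=f(\Sigma_t)$. Let $p_t$ be the density of $\cN(0,\Sigma_t)$, and let $\nabla\phi_t$ transport it to $\nu$. Replacing $(G,M)$ by $(\Sigma_t^{-1/2}G,\Sigma_t^{1/2}M)$ reduces the expansion at $t$ to (\ref{taylor}). By Lemma \ref{key},
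\[
\limsup_{h\to0}\frac{F(t+h)+F(t-h)-2F(t)}{h^2}\le-\frac14\int\frac{(\tr B\nabla^2\phi_t)^2}{\tr\Sigma_t\nabla^2\phi_t}\,p_t\le q_\rho(t)
\]
for every $\rho\in C_c^\infty(\real^k)$, where
\[
q_\rho(t)=\frac14\int\big\{\rho^2\tr(\Sigma_t\nabla^2\phi_t)-2\rho\tr(B\nabla^2\phi_t)\big\}\,p_t .
\]
After one integration by parts, $q_\rho(t)=\E\langle\xi_t(G),M\rangle$ under the optimal coupling. Here $\xi_t$ is a smooth compactly supported field that does not depend on $\nu$. Thus $q_\rho$ is defined for every $\nu$ with finite second moment, and it is jointly continuous in $(t,\nu)$. A continuous function whose upper symmetric second derivative is everywhere nonpositive is concave. Therefore
\begin{equation}\label{slack}
F-Q_\rho\ \text{ is concave whenever }Q_\rho''=q_\rho .
\end{equation}
By approximation in $W_2$, (\ref{slack}) holds for every $\nu$ with finite second moment, with $\nabla^2\phi_t$ understood as a distribution. Taking $\rho=0$ shows that $f$ is concave on positive definite matrices. By continuity it is concave on the closed cone.

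\medskip\noindent\textbf{B. Strict convexity.}
Let $\nu$ have bounded support contained in no hyperplane. Suppose that $F$ is affine on $[0,1]$. We show that $B=0$. The matrices $\Sigma_t$, $0<t<1$, have a common range, which contains the range of $B$. Projecting $\nu$ onto it changes neither $F$ nor the hypotheses. So we may assume that these matrices are positive definite.

By (\ref{slack}), $q_\rho\ge0$ for all $\rho$. Replace $\rho$ by $s\rho$ and let $s\to0$ from both sides. This shows that $\phi=\phi_{1/2}$, which is convex and Lipschitz, satisfies
\begin{equation}\label{pde}
\tr(B\nabla^2\phi)=0\quad\text{in distributions.}
\end{equation}
Since $\partial_tp_t=\frac12\tr(B\nabla^2p_t)$, the integral $\int\phi\,p_t$ does not depend on $t$. Hence
\[
F(t)\le\int\phi\,p_t+\int\phi^*d\nu=F(1/2).
\]
An affine function with an interior maximum is constant, so equality holds. Consequently $\nabla\phi$ transports $p_t$ to $\nu$ for every $t\in(0,1)$. In particular, for $w=\nabla\phi\T B\nabla\phi$,
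\begin{equation}\label{wzero}
\int w\,\tr(B\nabla^2p_{1/2})=2\,\frac{d}{dt}\Big|_{t=1/2}\int w\,p_t=0 .
\end{equation}

Let $\phi^\eps$ be a mollification of $\phi$, with Hessian $N_\eps$, and put $w_\eps=(\nabla\phi^\eps)\T B\nabla\phi^\eps$ and $S_\eps=BN_\eps B$. By (\ref{pde}), $\tr(BN_\eps)=0$. It follows that
\[
\operatorname{div}S_\eps=B\nabla\tr(BN_\eps)=0,\qquad\tr(B\nabla^2w_\eps)=2\tr(S_\eps N_\eps)\ge0 .
\]
The functions $w_\eps$ converge to $w$ boundedly and almost everywhere. So (\ref{wzero}) gives $\int\tr(S_\eps N_\eps)\,p_{1/2}\to0$. Hence $\tr(S_\eps N_\eps)\to0$ in $L^1_{\rm loc}$.

Take $m$ in the interior of the convex hull of $\supp\nu$, and put $\ell_\eps(x)=\phi^\eps(x)-m\cdot x$. Then $\ell_\eps(x)\to\infty$ as $|x|\to\infty$, uniformly for $\eps\le1$. Given $T$, choose a smooth convex $\eta$ that vanishes on $[T+1,\infty)$ and has $\eta''\ge1$ on $(-\infty,T]$. The functions $\eta(\ell_\eps)$ are supported in a fixed compact set. Since $S_\eps$ is divergence free, $\int\tr(S_\eps\nabla^2[\eta(\ell_\eps)])=0$, that is,
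\[
\int\eta''(\ell_\eps)\,\nabla\ell_\eps\T S_\eps\nabla\ell_\eps=-\int\eta'(\ell_\eps)\tr(S_\eps N_\eps)\longrightarrow0 .
\]
As $T$ is arbitrary, $S_\eps^{1/2}(\nabla\phi^\eps-m)\to0$ in $L^2_{\rm loc}$. Subtracting this for two values of $m$, which range over an open set, gives $S_\eps^{1/2}v\to0$ in $L^2_{\rm loc}$ for every $v\in\real^k$. Thus $B\nabla^2\phi\,B=0$. The matrix measure $\nabla^2\phi$ is positive semidefinite, so $B\nabla^2\phi=0$ and $B\nabla\phi$ is constant. Since $\nu$ lies in no hyperplane, $B=0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cx}}

By monotone approximation we may assume that $u$ is Lipschitz. Let $U=\sum_it_iG_i$, let $M\in\partial u(U)$ be a measurable selection, and define $f$ from the law of $M$. Then
\[
\E u(U)+\E u^*(M)=\E\langle U,M\rangle\le\sum_it_if(\Sigma_i)\le f\Big(\sum_it_i\Sigma_i\Big)\le\E u(G)+\E u^*(M).
\]
The term $\E u^*(M)$ is finite and cancels. \hfill$\Box$

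\subsection{Proof of Theorem \ref{canonical}}

Define $f$ as in (\ref{fdef}) for covariance operators on $\cH$, and let $J(\Sigma)=2f(\Sigma)-\tr\Sigma$. The function $J$ is continuous in trace norm, and its maximizers are the minimizers in (a). For $Z\sim\gamma_d$ and any $A_0:\real^d\to\cH$,
\begin{equation}\label{square}
2\E\langle A_0Z,M\rangle-\|A_0\|^2=\|C(Z)\|^2-\|C(Z)-A_0\|^2 .
\end{equation}
It follows that $\sup J=v^*$ and that $J(CC\T)\ge\|C\|^2$ for $C=C(Z)$. By Bessel's inequality, $CC\T$ lies in $\mathcal K=\{\Sigma:0\le\Sigma\le\mathrm{Cov}(M)\}$, which is compact in trace norm. So $J$ has a maximizer. It is nonzero, since $v^*>0$ by (A1).

\emph{(a)} Suppose that a maximizer $\Sigma$ has rank greater than $L^2\rank P$. Let $Q$ project onto finitely many of its eigenvectors, more than $L^2\rank P$ in number, with eigenvalues at least $s>0$. Then $\Sigma'=\Sigma-sQ+sL^2P$ is a covariance operator with smaller trace. By (A2), $\langle\Sigma'v,v\rangle\ge\langle\Sigma v,v\rangle$ whenever $v$ is a difference of two points of $\supp\nu$. For a measure with finitely many atoms $m_i\in\supp\nu$ and weights $\omega_i$, Kantorovich duality gives
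\[
f(\Sigma)=\inf_{b}\Big\{\E\max_i\big(\langle G,m_i\rangle-b_i\big)+\sum_i\omega_ib_i\Big\}.
\]
The Sudakov--Fernique inequality says that, for Gaussian vectors with the same mean vector, larger variances of all increments give a larger expected maximum \citep{vitale2000}. So $f(\Sigma')\ge f(\Sigma)$ for such measures, and for $\nu$ by approximation. This gives $J(\Sigma')>J(\Sigma)$, a contradiction.

Two maximizers therefore have ranges in a common finite-dimensional subspace of $\cH$. Since $M$ is centered and its support spans $\cH$, the projection of $\nu$ on that subspace lies in no affine hyperplane. By Theorem \ref{convex} the two maximizers coincide.

\emph{(b)} Optimal couplings exist by tightness. Each has $C(Z^*)=A$ and $\|A\|^2=v^*$, by (\ref{square}). Suppose that $M$ is not a function of $Z^*$. Then some $\xi=\langle M,e\rangle$ has a nondegenerate conditional law given $Z^*$ with positive probability. Apply the standard Gaussian quantile function to the randomized conditional rank of $\xi$ given $Z^*$. The result $Z_0$ is standard Gaussian and independent of $Z^*$, and $\E[Z_0\xi]>0$. Thus $\|C(Z^*,Z_0)\|^2>v^*$, which is impossible. So every optimal coupling is the graph of a function. The average of two optimal couplings is optimal, so the two functions agree.

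\emph{(c)} If $\|C\|^2=v^*$ for $C=C(Z)$, then $CC\T=\Sigma^*$. So $C=AO\T$ for some $O\in\mathcal O_{d,r}$, and $(O\T Z,M)$ is optimal by (\ref{square}). Conversely, if $(O\T Z,M)\sim\pi^*$, then $\|C\|^2\ge\|CO\|^2=v^*$.

\emph{(d)} The pair $(A\T M,Z^*)$ is an optimal coupling of its marginals, so Brenier's theorem gives $Z^*=\nabla\psi(A\T M)$. With (b), $Z^*$ and $M$ are functions of each other. If $\nu$ has a density on a space of dimension $K-1$, then $A\T M$ has a density because $A\T$ is onto. Moreover $M$ is a function of $A\T M$, which forces $r=K-1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{consistent}}

By (A1), $|M|\le b$ for a constant $b$. For $Z\sim\gamma_d$, let
\[
Z_\circ=(|Z|^2-d)/\sqrt{2d},\qquad c(Z)=\E[MZ_\circ].
\]
The variables $Z_1,\dots,Z_d,Z_\circ$ are orthonormal, so $\|C(Z)\|^2+|c(Z)|^2\le b^2$.

\begin{lemma}\label{expand}
As $d\to\infty$, uniformly over all couplings of $Z\sim\gamma_d$ with $M$,
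\begin{align}
\sqrt{d/2}\;\cV(Z,M)&=\|C(Z)\|^2+\tfrac14|c(Z)|^2+o(1),\label{e1}\\
\|C(Z)\|^2+|c(Z)|^2&\le v^*+o(1).\label{e2}
\end{align}
\end{lemma}

\begin{proof}
Let $\theta$ be uniform on the unit sphere, and let $\beta_d=\E|\theta_1|\sim\sqrt{2/(\pi d)}$. Then
\[
\beta_d|z-z'|=\E_\theta\int(1_{\theta\cdot z>t}-1_{\theta\cdot z'>t})^2\,dt .
\]
Since $\E M=0$, this gives
\[
\cV(Z,M)=\frac4{\beta_d}\,\E_\theta[u_\theta]^2,\qquad
[u]^2=\int\Big|\int_t^\infty u\,d\gamma_1\Big|^2dt,
\]
where $u_\theta(x)=\E[M\mid\theta\cdot Z=x]$. On centered functions, $[\,\cdot\,]$ is a Hilbert norm bounded by a constant times the $L^2(\gamma_1)$ norm. Expand $u_\theta=\sum_{j\ge1}a_j(\theta)h_j$ in orthonormal Hermite polynomials. A direct computation gives
\[
[a_1h_1+a_2h_2]^2=\frac1{2\sqrt\pi}\Big(|a_1|^2+\frac14|a_2|^2\Big).
\]
We have $a_1=C(Z)\theta$, so $\E_\theta|a_1|^2=\|C(Z)\|^2/d$. Next, $a_2=\theta_i\theta_jT_{ij}$ with $T=\E[M\otimes(ZZ\T-I)]/\sqrt2$. Here $\sum_{ij}|T_{ij}|^2\le b^2$ and $\tr T=\sqrt d\,c(Z)$. Hence
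\[
\E_\theta|a_2|^2=\frac{d\,|c(Z)|^2+2\sum_{ij}|T_{ij}|^2}{d(d+2)}=\frac{|c(Z)|^2}d+O(d^{-2}).
\]
For $j\ge3$, the operator $\E_\theta[h_j(\theta\cdot z)\otimes h_j(\theta\cdot z)]$ acts on the $j$th Hermite subspace of $L^2(\gamma_d)$. Its squared Hilbert--Schmidt norm is $\E\theta_1^{2j}\le15d^{-3}$. These subspaces are orthogonal, so $\sum_{j\ge3}\E_\theta|a_j|^2\le4b^2d^{-3/2}$. The triangle inequality now gives (\ref{e1}).

For (\ref{e2}), fix $\eta>0$ and a projection $\Pi$ of finite rank $k$ with $\E|M-\Pi M|^2\le\eta$. By Bessel's inequality, replacing $M$ by $\Pi M$ lowers the left-hand side by at most $\eta$. After a rotation of $Z$, which leaves $Z_\circ$ unchanged, only the first $k$ columns of $\Pi C(Z)$ can be nonzero. The law of $(Z_1,\dots,Z_k,Z_\circ)$ tends to $\gamma_{k+1}$ in $W_2$. Couple this vector with a standard Gaussian one at $L^2$ distance $o(1)$. The definition of $v^*$ then bounds the left-hand side of (\ref{e2}) by $v^*+\eta+o(1)$.
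\end{proof}

\begin{lemma}\label{perturb}
Let $d\ge3$ and $Z\sim\gamma_d$, and let $U$ be any random vector with $\E|U|^2=w^2$. Then
\[
|\cV(Z+U,M)-\cV(Z,M)|\le4b^2(w+w^2)/\sqrt{d-2}.
\]
\end{lemma}

\begin{proof}
For $x\ne0$, we have $0\le|x+y|-|x|-y\cdot x/|x|\le|y|^2/(2|x|)$. Apply this with $x=Z-Z'$ and $y=U-U'$. We use $\sup_z\E|z-Z'|^{-2}=1/(d-2)$. The remainder contributes at most
\[
b^2\,\E\frac{|U-U'|^2}{|Z-Z'|}\le4b^2\,\E\frac{|U|^2}{|Z-Z'|}\le\frac{4b^2w^2}{\sqrt{d-2}}.
\]
The linear term is $-4\E[\langle M,M'\rangle\,U\cdot(Z-Z')/|Z-Z'|]$. Given $(Z,U,M)$, the factor $\langle M,M'\rangle$ is centered and bounded by $b^2$. By the Gaussian Poincar\'e inequality in $Z'$, the other factor has variance at most $|U|^2/(d-2)$. So this term is at most $4b^2w/\sqrt{d-2}$ in absolute value.
\end{proof}

We now prove the theorem. It suffices to consider sequences with $d\to\infty$ and $\sqrt d\,(\cL_d(R_d)-\inf\cL_d)\to0$, and to show that the errors tend to zero. The law of $(X,Y)$ may vary along the sequence, provided that $\nu$ is fixed.

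\medskip\noindent\textbf{A. The optimal value.}
Extend $Z^*$ by independent coordinates to $\widetilde Z\sim\gamma_d$, so that $\|C(\widetilde Z)\|^2=v^*$. Take a finite partition of $\supp\nu$ such that the cell average $\bar M$ satisfies $\E|M-\bar M|^2\le\eta^2$. Given that $M$ lies in a cell of positive probability, $X$ has no atoms. So a Borel function of $X$ has the conditional law of $\widetilde Z$ on that cell. These functions define a map $R$ with $R(X)\sim\gamma_d$ and $\E[\bar MR(X)\T]=\E[\bar M\widetilde Z\T]$. By Bessel's inequality, $\|C(R(X))\|\ge\sqrt{v^*}-2\eta$. By (\ref{e1}), we conclude that $\limsup\sqrt{d/2}\,\inf\cL_d\le-v^*$.

Couple $R_d(X)$ optimally with $Z^d\sim\gamma_d$, and let $w_d^2=\E|R_d(X)-Z^d|^2$. Write $C_d=C(Z^d)$ and $c_d=c(Z^d)$. Lemmas \ref{expand} and \ref{perturb}, with $\Dbb\ge\frac12W_2^2$, give
\[
\|C_d\|^2+\tfrac14|c_d|^2+4b^2(w_d+w_d^2)-\tfrac\lambda2\sqrt{d/2}\;w_d^2\ge v^*-o(1).
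\]
The first two terms are bounded, so $w_d\to0$. Comparing with (\ref{e2}), we find $c_d\to0$ and $\|C_d\|^2\to v^*$.

\medskip\noindent\textbf{B. Identification of the limit.}
The operators $\Sigma_d=C_dC_d\T$ lie in the compact set $\mathcal K$, and $J(\Sigma_d)\to v^*$. By Theorem \ref{canonical}(a), $\Sigma_d\to\Sigma^*$ in trace norm. Put $A^+=(A\T A)^{-1}A\T$ and $F_d=A^+C_d$. Then $F_dF_d\T\to I_r$. For large $d$, define
\[
O_d=F_d\T(F_dF_d\T)^{-1/2}\in\mathcal O_{d,r}.
\]
We have $O_d\T Z^d\sim\gamma_r$ and $C(O_d\T Z^d)=C_dO_d\to\Sigma^*(A^+)\T=A$. The laws of $(O_d\T Z^d,M)$ have fixed marginals, so they are relatively compact in $W_2$. Every limit is optimal by (\ref{square}), and hence equals $\pi^*$. Since $w_d\to0$, the law of $(O_d\T R_d(X),M)$ also tends to $\pi^*$. Thus $e_1(R_d)\to0$.

In case (d), write $Z^*=T(M)$, and let $T_0$ be bounded and Lipschitz. The convergence in $W_2$ gives $\E|O_d\T R_d(X)-T_0(M)|^2\to\|T-T_0\|^2_{L^2(\nu)}$. So $\limsup e_2(R_d)\le2\|T-T_0\|_{L^2(\nu)}$, which can be made arbitrarily small. \hfill$\Box$

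\subsection{Proof of Corollary \ref{sample}}

Fix $d$. Let $\omega_n$ be the $W_2$ distance between the law of $(X,Y)$ and its empirical law. Since $(X,Y)$ is bounded, $\E\omega_n=O(n^{-a})$ for some $a>0$ \citep{fournier2015}. Squared distance covariance is a linear combination of expectations of products $|R(X_i)-R(X_j)|\,|Y_l-Y_s|$, over at most four independent copies. For $R\in\mathbf R_n$, these products are $O(\log n)$-Lipschitz. The distance $W_2(\mu_{R(X)},\gamma_d)$ is at most $\log n+\sqrt d$, and it changes by at most $\omega_n\log n$ when the empirical law is substituted. Therefore
\[
\sup_{R\in\mathbf R_n}|\widehat\cL_d(R)-\cL_d(R)|=O(\omega_n\log^2n)\to0\quad\text{in probability.}
\]
ReLU networks are dense in $L^2(\mu_X)$, each belongs to $\mathbf R_n$ for large $n$, and $\cL_d$ is continuous on $L^2(\mu_X)$. Hence $\cL_d(\widehat R_{n,d})\to\inf\cL_d$ in probability, and Theorem \ref{consistent} applies. \hfill$\Box$

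\end{document}
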